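\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\sZ}{\mathsf{Z}}
\newcommand{\sW}{\mathsf{W}}
\newcommand{\sT}{\mathsf{T}}
\newcommand{\dKS}{d_{\mathrm{KS}}}
\newcommand{\dTV}{d_{\mathrm{TV}}}
\newcommand{\htau}{\widehat{\tau}_n}
\newcommand{\one}{\mathbf{1}}

\title{A Short Proof of the Berry--Esseen Bound for the H\'ajek Estimator\\ with Treatment Assignment Interference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the Berry--Esseen theorem of Cattaneo, He and Yu for the H\'ajek estimator under random network interference and Curie--Weiss treatment assignment. We compute how the estimator changes when a single treatment is switched. One mean-square bound on this change controls both the Gaussian fluctuation of the estimator and the drift caused by dependence among treatments. The argument covers high and critical temperatures together, so it also proves their uniform approximation, now with a rate. It uses two derivatives of the outcome functions instead of four, and it removes the logarithmic factors and the smoothness-dependent term from the error bound.
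\end{abstract}

\textit{Keywords}: network interference; Curie--Weiss model; Berry--Esseen bound; discrete derivative

\section{Introduction}

We give a new proof of the main distributional result of Cattaneo, He and Yu \cite{CHY}. In their model, which builds on Li and Wager \cite{LW}, a unit's outcome depends on its own treatment and on the treated fraction of its neighbors in a graphon random graph. Treatments follow a Curie--Weiss law with inverse temperature $\beta\in[0,1]$. Theorem~3.1 of \cite{CHY} shows, with a rate in Kolmogorov distance, that the error of the H\'ajek estimator $\htau$ is approximately Gaussian at scale $n^{-1/2}$ when $\beta<1$, and non-Gaussian at scale $n^{-1/4}$ when $\beta=1$. Their Theorem~3.2 joins the two regimes.

The original proof passes to an inverse-probability-weighted estimator and expands the outcome functions to high order. It bounds about a dozen resulting terms in Orlicz norms, using the Hanson--Wright inequality and a nonlinear extension of it, and then treats each temperature regime separately. We know of no other proof. Among later papers, \cite{BCM} extends the high-temperature limit to inhomogeneous Ising assignments when the outcome network is complete, and \cite{PW} proves a design-based central limit theorem for convergent networks.

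Our proof works with $\htau$ itself. Let $D_k\htau$ be half the change in $\htau$ when unit $k$ moves from control to treatment. An exact three-term formula shows that $nD_k\htau$ is close in mean square to a variable $X_k$ that depends only on unit $k$ (Lemma~\ref{lem:flip}). This is the only place where the random graph is analyzed. Given a latent variable, the spins $2T_i-1$ are i.i.d.\ with some mean $\mu$, and we use the estimate twice.
\begin{enumerate}
\item A function of independent spins whose discrete gradient is nearly constant and spread over many coordinates is nearly Gaussian. This gives the conditional fluctuation of $\htau$.
\item The derivative in $\mu$ of its mean is the expected sum of its discrete derivatives. Hence the conditional mean of $\htau$ is nearly linear in $\mu$, with slope $\E[X_k]$.
\end{enumerate}
Averaging over the latent variable finishes the proof for all $\beta\in[0,1]$ at once.

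The individual tools have earlier sources. The mixture representation of the Curie--Weiss law is classical \cite{EN}. It is used for Berry--Esseen bounds in \cite{BBE}, and we take its use in this problem from \cite{CHY}. The variables $X_k$ were identified in \cite{LW}. The normal approximation in item~1 follows from Chen and Shao \cite[Theorem~2.1]{CS} and the Efron--Stein inequality. We include a short direct proof, which uses their concentration method and a random shift in the style of \cite{GR}. Item~2 is the Margulis--Russo formula \cite{Russo}, which appears in causal form in \cite{HLW}. Chin \cite{Chin} combined single-treatment perturbations with Stein's method for Bernoulli experiments, and bias under complete randomization is discussed in \cite{SAH}. Our contribution is Lemma~\ref{lem:flip} and the reduction of the theorem to it.

\section{Setup}

Units are indexed by $i\in[n]$, $n\ge2$. Unit $i$ has treatment $T_i\in\{0,1\}$ and spin $W_i=2T_i-1$. We fix $K\ge1$, and $C$ denotes positive constants that depend only on $K$.

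\begin{assumption}[Network]\label{a:net}
The variables $U_i$ and $\xi_{ij}=\xi_{ji}$, $i<j$, are independent $\mathsf{Uniform}[0,1]$. The adjacency matrix has $E_{ii}=0$ and $E_{ij}=\one(\xi_{ij}\le\rho_nG(U_i,U_j))$, where $\rho_n\in(0,1]$ and $G$ is symmetric and measurable with $1/K\le G\le\min\{K,1/\rho_n\}$.
\end{assumption}

In \cite{CHY}, $G$ is continuous and positive, and edge probabilities are truncated at one. That model satisfies Assumption~\ref{a:net} with kernel $\min\{G,1/\rho_n\}$, which generates the same graph and equals $G$ unless the truncation is active. Our bounds hold for each $n$, so the kernel may depend on $n$.

Let $N_i=\sum_jE_{ij}$, $M_i=\sum_jE_{ij}T_j$ and $S_i=M_i/N_i$. If $N_i=0$, then $S_i$ is set to any fixed number in $[0,1]$.

\begin{assumption}[Outcomes]\label{a:out}
The outcomes are $Y_i=f_i(T_i,S_i)$, where the pairs $(U_i,f_i)$ are i.i.d.\ and independent of $(\xi_{ij})$, and $f_i(t,\cdot)\in C^2[0,1]$. The variables
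\[
B_i=\max_{t\in\{0,1\}}\max_{0\le j\le2}\sup_x|\partial_x^jf_i(t,x)|,\qquad R_i=f_i(1,\tfrac12)+f_i(0,\tfrac12)
\]
satisfy $\E[B_i^2]\le K$ and $\E|R_i|^3\le K$.
\end{assumption}

The corresponding assumption in \cite{CHY} displays only a bound on a derivative of order $p\ge4$, which alone does not make the limiting variance finite. The proofs there also use boundedness of $f_i$ and its lower derivatives, as assumed in \cite{LW}. Our conditions are weaker.

\begin{assumption}[Treatments]\label{a:tr}
The vector $\mathbf W$ is independent of the $\sigma$-field $\cF$ generated by all $U_i$, $f_i$ and $\xi_{ij}$. For some $\beta\in[0,1]$,
\[
\P(\mathbf W=\mathbf w)\propto\exp\Big(\frac\beta n\sum_{i<j}w_iw_j\Big),\qquad\mathbf w\in\{-1,1\}^n.
\]
\end{assumption}

With the average over an empty arm set to zero, the estimator and its target are
\[
\htau=\frac{\sum_iT_iY_i}{\sum_iT_i}-\frac{\sum_i(1-T_i)Y_i}{\sum_i(1-T_i)},\qquad
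\tau_n=\frac1n\sum_i\E\big[f_i(1,S_i)-f_i(0,S_i)\,\big|\,\cF\big].
\]
Conditioning the $i$th term on $f_i$ and the graph, as in \cite{CHY}, gives the same $\tau_n$. Put $g(u)=\E[G(u,U_1)]$ and $q_t(u)=\E[G(u,U_1)\,\partial_xf_1(t,\tfrac12)/g(U_1)]$, and define
\[
Q_i=\tfrac12\{q_1(U_i)-q_0(U_i)\},\qquad X_i=R_i-\E[R_i]+Q_i,\qquad\kappa_1=\E[X_i],\qquad\kappa_2=\E[X_i^2].
\]
Since $|q_t|\le C$, the $X_i$ are i.i.d.\ with $\E|X_i|^3\le C$.

The main text and the supplement of \cite{CHY} differ in three definitions. We follow the supplement, where the results are proved: $N_i$ is the degree, each pair of spins is counted once, and $Q_i$ carries the factor $1/2$.

\section{Distribution Theory}

Write $\dKS$ for Kolmogorov distance. Let $\sZ\sim\mathsf N(0,1)$, and let $\sW_c$ be independent of $\sZ$ with density proportional to $\exp(-x^4/12-cx^2/2)$. All proofs are in the appendix.

\subsection{Pointwise Distributional Approximation}

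\begin{theorem}[Pointwise Distribution Theory]\label{thm:point}
Let Assumptions~\ref{a:net}--\ref{a:tr} hold, with $\kappa_2\ge1/K$.
\begin{enumerate}
\item High temperature: for $\beta<1$,
\[
\dKS\Big(\htau-\tau_n,\ n^{-1/2}\Big(\kappa_2+\kappa_1^2\frac{\beta}{1-\beta}\Big)^{1/2}\sZ\Big)\le\frac{C}{(1-\beta)\sqrt{n\rho_n}}.
\]
\item Critical temperature: for $\beta=1$ and $\kappa_1\ne0$,
\[
\dKS\big(\htau-\tau_n,\ n^{-1/4}\kappa_1\sW_0\big)\le\frac{C}{|\kappa_1|}\Big(\frac1{\sqrt{n\rho_n}}+\frac1{n^{1/4}}\Big).
\]
\end{enumerate}
\end{theorem}

These bounds imply those of \cite[Theorem~3.1]{CHY}, which are of order
\[
\frac{\log n}{\sqrt{n\rho_n}}+\frac{\sqrt{n\log n}}{(n\rho_n)^{(p+1)/2}}
\qquad\text{and}\qquad
\frac{\log n}{\sqrt{n\rho_n}}+\frac{\log^3n}{n^{1/4}}+\frac{n^{1/4}\sqrt{\log n}}{(n\rho_n)^{(p+1)/2}}.
\]
Because $K$ can be enlarged, the conditions on $\kappa_1$ and $\kappa_2$ only require the approximating law to be nondegenerate. They are not stated in \cite{CHY}, but the theorem is false without them (Section~\ref{sec:degenerate}).

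\subsection{Uniform Distributional Approximation}

We deduce Theorem~\ref{thm:point} from a single inequality. Define
\[
\delta=(n\rho_n)^{-1/2},\qquad s=\big(n(1-\beta)+\sqrt n\big)^{-1/2},\qquad c_{\beta,n}=\sqrt n(1-\beta).
\]
Here $\delta$ is the size of the sampling error within a neighborhood, and $s$ is the size of the average spin.

\begin{theorem}[Uniform Distribution Theory]\label{thm:unif}
Let Assumptions~\ref{a:net}--\ref{a:tr} hold, with $\kappa_2\ge1/K$. Then
\[
\dKS\big(\htau-\tau_n,\ n^{-1/2}\kappa_2^{1/2}\sZ+\beta^{1/2}n^{-1/4}\kappa_1\sW_{c_{\beta,n}}\big)\le\frac{C(\delta+s)}{|\kappa_1|+\sqrt{1-\beta}}.
\]
\end{theorem}

If $\kappa_1\ne0$, the bound is $O((n\rho_n)^{-1/2}+n^{-1/4})$ uniformly in $\beta\in[0,1]$. When $n\rho_n\to\infty$, this gives the uniform convergence in \cite[Theorem~3.2(1)]{CHY}.

\subsection{Main Technical Contribution}

For $F:\{0,1\}^n\to\mathbb R$, let $D_kF=\frac12(F|_{t_k=1}-F|_{t_k=0})$. Let $\P_\mu$ and $\E_\mu$ refer to i.i.d.\ spins with mean $\mu$, with $\cF$ held fixed.

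\begin{lemma}[Switching One Treatment]\label{lem:flip}
Let Assumptions~\ref{a:net} and \ref{a:out} hold, with $n\rho_n\ge16$. For $k\in[n]$ and $|\mu|\le1/2$,
\[
\E\,\E_\mu\big[(nD_k\htau-X_k)^2\big]\le C(\delta+|\mu|)^2.
\]
\end{lemma}

Treating unit $k$ moves its outcome from one arm to the other, changes the two denominators, and raises the exposures of its neighbors. These three effects produce $R_k$, $-\E[R_k]$ and $Q_k$. The quantity $nD_k\htau$ is of order one and is needed only to accuracy $\delta+|\mu|$, so the mean value theorem suffices. An expansion of $\htau$ itself must be accurate beyond order $n^{-1/2}$ at high temperature, which is what brings in quadratic forms and higher derivatives.

\section{Extensions and Limitations}

This section is not used in the proofs of Theorems~\ref{thm:point} and \ref{thm:unif}.

\subsection{Pseudo-Likelihood Estimator}

The second part of \cite[Theorem~3.2]{CHY} also follows from Theorem~\ref{thm:unif}. Let $m_i=n^{-1}\sum_{j\ne i}W_j$, and let $\widehat\beta_n$ maximize $\ell(b)=\sum_i\log(1+W_i\tanh(bm_i))$ over $b\in[0,1]$.

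\begin{lemma}[Pseudo-Likelihood]\label{lem:mple}
Under Assumption~\ref{a:tr}, with $\sT=\sZ+\beta^{1/2}n^{1/4}\sW_{c_{\beta,n}}$,
\[
\dKS\big(1-\widehat\beta_n,\ \min\{\max\{\sT^{-2}-\sT^2/(3n),0\},1\}\big)\le Cn^{-1/8}.
\]
\end{lemma}

The factor $\beta^{1/2}$ is omitted in \cite{CHY}. It is needed: without it, $\sT$ has limiting variance $2$ instead of $1$ at $\beta=0$.

\subsection{Degenerate Cases}\label{sec:degenerate}

Take the complete graph, and let $\varepsilon_i$ be i.i.d.\ $\mathsf{Uniform}[-1,1]$. If $f_i(t,x)=(2t-1)\varepsilon_i$, then $\kappa_2=0$. If $f_i(t,x)=\varepsilon_i$, then $\kappa_1=0<\kappa_2$. In both examples $\htau-\tau_n$ has no atoms for odd $n$, so its distance from a point mass is at least $1/2$. Thus neither nondegeneracy condition can be dropped from Theorem~\ref{thm:point}.

Uniform convergence up to $\beta=1$ can also fail when $\kappa_1=0$. Take $f_i(t,x)=\varepsilon_i+t(2x-1)^2$ and $\beta=1$. When both arms are nonempty, $\htau$ is the difference in means of the $\varepsilon_i$, plus the squared average spin, plus $O(1/n)$. Lemma~\ref{lem:mix} and the central limit theorem given $\mathbf W$ show that $\sqrt n(\htau-\tau_n)$ converges in law to $\kappa_2^{1/2}\sZ+\sW_0^2-\E[\sW_0^2]$, not to $\kappa_2^{1/2}\sZ$.

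\appendix

\section{Notation and Standard Facts}

We write $\|\cdot\|$ for the $L^2(\P)$ norm, $\dTV$ for total variation distance, and $\bar B=n^{-1}\sum_iB_i$. Constants in $O(\cdot)$ depend only on $K$. Note that $n^{-1/2}\le\delta$ and $(2n)^{-1/2}\le s\le n^{-1/4}$. We use the following facts; see \cite{CGS} for (F1)--(F2) and \cite{BLM} for (F3).

\begin{itemize}
\item[(F1)] \emph{Berry--Esseen.} For centered i.i.d.\ $A_k$ with variance $\kappa>0$, we have $\dKS(n^{-1/2}\sum_kA_k,\kappa^{1/2}\sZ)\le\kappa^{-3/2}n^{-1/2}\E|A_1|^3$.
\item[(F2)] \emph{Stein's equation.} For each $z$, the equation $h'(x)-xh(x)=\one(x\le z)-\P(\sZ\le z)$ has an absolutely continuous solution with $|h|\le1$ and $|h'|\le1$.
\item[(F3)] \emph{Efron--Stein and Hoeffding.} We have $\operatorname{Var}_\mu(F)\le\sum_k\E_\mu[(D_kF)^2]$ and $\P_\mu(|n^{-1}\sum_iW_i-\mu|>x)\le2e^{-nx^2/2}$.
\item[(F4)] A binomial variable $N$ with mean $\lambda$ satisfies $\E[(N-\lambda)^4]\le\lambda+3\lambda^2$ and $\E[(N+1)^{-4}]\le24\,\E[N!/(N+4)!]\le24\lambda^{-4}$.
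\item[(F5)] If $A$ has density $\pi$, and $A'$ has density proportional to $\pi e^{-\psi}$ with $\psi\ge0$, then $\dTV(A,A')\le\E[\psi(A)]$. Indeed, both densities dominate $\pi e^{-\psi}$, whose integral is at least $1-\E[\psi(A)]$.
\end{itemize}

\section{Auxiliary Results}\label{sec:aux}

\begin{lemma}[Nearly Constant Gradient]\label{lem:stein}
Let $|\mu|<1$, $F:\{0,1\}^n\to\mathbb R$ and $a\in\mathbb R^n$, with $\sigma^2=(1-\mu^2)\sum_ka_k^2>0$. Under $\P_\mu$,
\[
\dKS(F-\E_\mu F,\ \sigma\sZ)\le\frac{16}{\sigma^3}\sum_k|a_k|^3+\frac4\sigma\Big(\sum_k\E_\mu[(D_kF-a_k)^2]\Big)^{1/2}.
\]
\end{lemma}

\begin{lemma}[Latent Variable]\label{lem:mix}
The spins in Assumption~\ref{a:tr} can be generated as follows: draw a symmetric variable $V$ independent of $\cF$, and then draw i.i.d.\ spins with mean $\tanh(\sqrt\beta V)$. The density of $V/s$ at $y$ is at most $Ce^{-y^2/C}$, and $\dTV(V,n^{-1/4}\sW_{c_{\beta,n}})\le Cs^2$.
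\end{lemma}

In particular, $\E|V|^j\le Cs^j$ for $1\le j\le6$, and $\P(|V|>1/2)\le Cs^4\le C/n$.

\begin{lemma}[Bias]\label{lem:bias}
Under Assumptions~\ref{a:net}--\ref{a:tr}, $\E\big|\E[\htau|\cF]-\tau_n\big|\le C/n$.
\end{lemma}

\section{Proofs: Main Paper}

\subsection{Proof of Theorem~\ref{thm:point}}

For $\beta<1$, the bound in Theorem~\ref{thm:unif} is at most $C\delta/(1-\beta)$. By (F5) with $\psi(v)=nv^4/12$, the total variation distance between $n^{-1/4}\sW_{c_{\beta,n}}$ and $\mathsf N(0,1/(n(1-\beta)))$ is at most
\[
\min\Big\{1,\frac1{4n(1-\beta)^2}\Big\}\le\frac{\delta}{1-\beta}.
\]
Adding the variances of the two independent Gaussian terms proves part~1.

For $\beta=1$, we have $s=n^{-1/4}$, and the density of $n^{-1/4}\kappa_1\sW_0$ is at most $Cn^{1/4}/|\kappa_1|$. Deleting the independent term $n^{-1/2}\kappa_2^{1/2}\sZ$ therefore costs at most $Cn^{-1/4}/|\kappa_1|$. This proves part~2. \qed

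\subsection{Proof of Theorem~\ref{thm:unif}}

Since $|\kappa_1|\le C$, the claim is trivial unless $n\rho_n\ge16$, which we assume. Take $V$ from Lemma~\ref{lem:mix} and $\sZ$ independent of $(\cF,V)$. Define the $\cF$-measurable functions
\[
\theta(\mu)=\E_\mu[\htau],\qquad e(v)=\theta(\tanh(\sqrt\beta v))-\tau_n-\kappa_1\sqrt\beta\,v.
\]

\paragraph{Step 1: Conditional Mean.}
Write $\htau$ as a multilinear polynomial in the spins. Its $k$th partial derivative is $D_k\htau$, and its value at $(\mu,\dots,\mu)$ is $\theta(\mu)$. Hence $\theta'(\mu)=\sum_k\E_\mu[D_k\htau]$. Lemma~\ref{lem:flip} and $\|n^{-1}\sum_kX_k-\kappa_1\|\le C\delta$ give
\[
\E|\theta'(\mu)-\kappa_1|\le C(\delta+|\mu|),\qquad|\mu|\le1/2.
\]
Integrating, and using $|\tanh x-x|\le|x|^3$, we get for $0\le u\le1/2$
\begin{equation}\label{eq:osc}
\E\sup_{|v|\le u}|e(v)-e(0)|\le Cu(\delta+u).
\end{equation}
This also holds for $u>1/2$, because exchangeability of the treatments gives $|\theta|\le2\bar B$.

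Since $\E[V]=0$, we have $\E[e(V)|\cF]=\E[\htau|\cF]-\tau_n$. By Lemma~\ref{lem:bias}, and \eqref{eq:osc} applied given $V$,
\[
\E|e(0)|\le C/n+\E|e(V)-e(0)|\le Cs(\delta+s).
\]
Thus the variables $e_j=\sup_{|v|\le js}|e(v)|$ satisfy
\begin{equation}\label{eq:ej}
\E[e_j]\le Cj^2s(\delta+s),\qquad j=1,2,\dots
\end{equation}

\paragraph{Step 2: Conditional Fluctuation.}
Let $\widehat\sigma^2=n^{-2}\sum_kX_k^2$ and $\Omega=\{\widehat\sigma^2\ge\kappa_2/(2n)\}$. The third-moment bound gives a constant $C_0$ with $\E[\min\{X_k^2,C_0\}]\ge3\kappa_2/4$. Chebyshev's inequality for these truncated variables yields $\P(\Omega^c)\le C/n$.

Condition on $(\cF,V)$, put $\mu=\tanh(\sqrt\beta V)$, and work on $\Omega\cap\{|V|\le1/2\}$. Apply Lemma~\ref{lem:stein} with $F=\htau$ and $a_k=X_k/n$. The conditional law of $\htau-\theta(\mu)$ is within Kolmogorov distance
\[
Cn^{-3/2}\sum_k|X_k|^3+C\Big(\frac1n\sum_k\E_\mu[(nD_k\htau-X_k)^2]\Big)^{1/2}+C\mu^2
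\]
of $\mathsf N(0,\widehat\sigma^2)$, where the last term pays for deleting the factor $1-\mu^2$ from the variance. By Lemma~\ref{lem:flip} and $|\mu|\le|V|$, the expectation of this bound over the event is at most $C(\delta+s)$. The complement has probability at most $C/n$. Therefore
\begin{equation}\label{eq:cond}
\dKS(\htau-\tau_n,\ \Lambda+e(V))\le C(\delta+s),\qquad\text{where }\Lambda=\widehat\sigma\sZ+\kappa_1\sqrt\beta\,V.
\end{equation}

\paragraph{Step 3: Removing $e(V)$.}
Let $I_j=\{(j-1)s\le|V|<js\}$. On $\Omega$, for all $z\in\mathbb R$ and $x\ge0$,
\[
\P(|\Lambda-z|\le x,\ I_j\mid\cF)\le\frac{Cxe^{-(j-1)^2/C}}{\max\{n^{-1/2},\,|\kappa_1|\sqrt\beta\,s\}}\le\frac{Cxe^{-(j-1)^2/C}}{s(|\kappa_1|+\sqrt{1-\beta})}.
\]
For the first inequality, integrate either $\sZ$ or $V$ first, and use the density bound in Lemma~\ref{lem:mix}. For the second, use $n^{-1/2}\ge s\sqrt{1-\beta}$ and $|\kappa_1|\le|\kappa_1|\sqrt\beta+C\sqrt{1-\beta}$.

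On $I_j$, the events $\{\Lambda+e(V)\le z\}$ and $\{\Lambda\le z\}$ can differ only if $|\Lambda-z|\le e_j$. Take $x=e_j$, which is $\cF$-measurable, sum over $j$, and use \eqref{eq:ej}. This gives
\begin{equation}\label{eq:drop}
\dKS(\Lambda+e(V),\Lambda)\le\frac Cn+\frac{C(\delta+s)}{|\kappa_1|+\sqrt{1-\beta}}.
\end{equation}

\paragraph{Step 4: The Law of $\Lambda$.}
The two summands of $\Lambda$ are independent. The first has the law of $n^{-1}\sum_kX_k\sZ_k$, where the $\sZ_k$ are i.i.d.\ standard normal and independent of $\cF$. By (F1), replacing it with $n^{-1/2}\kappa_2^{1/2}\sZ$ costs $Cn^{-1/2}$. By Lemma~\ref{lem:mix}, replacing $V$ with $n^{-1/4}\sW_{c_{\beta,n}}$ costs $Cs^2$. Combining these bounds with \eqref{eq:cond} and \eqref{eq:drop} proves the theorem. \qed

\subsection{Proof of Lemma~\ref{lem:flip}}

Fix a nonrandom assignment $\mathbf t$. Put $w=n^{-1}\sum_i(2t_i-1)$, $\epsilon=\delta+|w|$ and $\nu=\sum_{i\ne k}t_i$. We first show that
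\begin{equation}\label{eq:fixed}
\|nD_k\htau(\mathbf t)-X_k\|\le C\epsilon\qquad\text{if }|w|\le3/4.
\end{equation}
In this case $\nu\ge n/16$, and both $2\nu/n$ and $n/(2\nu+2)$ equal $1+O(\epsilon)$.

\paragraph{Step 1: An Exact Formula.}
Write $h_i=f_i(1,\cdot)$, and let $A$ be the mean outcome in the treated arm. Let $S_i^0$ and $S_i^1$ be the values of $S_i$ when $t_k=0$ and $t_k=1$. The exposure $S_k$ does not depend on $t_k$. Subtracting the two values of $A$ gives
\begin{equation}\label{eq:exact}
nD_kA=\frac n{2\nu+2}\Big[h_k(S_k)-\frac1\nu\sum_{i\ne k}t_ih_i(S_i^0)+\sum_{i\ne k}t_i\{h_i(S_i^1)-h_i(S_i^0)\}\Big].
\end{equation}

\paragraph{Step 2: Exposures.}
For $i\in[n]$, set $\lambda_i=n\rho_ng(U_i)$, $N_i^-=\sum_{j\ne k}E_{ij}$, $M_i^-=\sum_{j\ne k}E_{ij}t_j$, and
\[
\eta_i=\big(|N_i^--\lambda_i|+|M_i^--\lambda_i/2|+2\big)/\lambda_i.
\]
Then $|1-N_i/\lambda_i|\le\eta_i$. The identity $S_i-\frac12=S_i(1-N_i/\lambda_i)+(M_i/\lambda_i-\frac12)$, valid also when $N_i=0$, shows that $S_i^0$ and $S_i^1$ lie within $\eta_i$ of $\frac12$.

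Given $(U_i,f_i)$, the variables $E_{ij}$, $j\ne i$, are i.i.d.\ Bernoulli$(\lambda_i/n)$. So $N_i^-$ is binomial with $n-1$ or $n-2$ trials, and $M_i^-$ is binomial with $\nu$ or $\nu-1$ trials. Since $1/\lambda_i\le K\delta^2$, (F4) bounds the conditional $L^4$ norms of $\eta_i$ and $1/(N_i^-+1)$ by $C\epsilon$ and $C\delta^2$. As $B_i$ is a function of $f_i$, the conditional Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:eta}
\|B_i\eta_i\|\le C\epsilon,\qquad\|B_i\eta_i/(N_i^-+1)\|\le C\delta^2\epsilon.
\end{equation}

\paragraph{Step 3: The Three Terms.}
By \eqref{eq:eta}, the first term in the bracket in \eqref{eq:exact} is within $C\epsilon$ of $h_k(\frac12)$ in $L^2$. Likewise, the average in the second term is within $C\epsilon$ of an average of $\nu$ i.i.d.\ copies of $h_k(\frac12)$, and hence within $C\epsilon$ of $\E[h_k(\frac12)]$.

In the third term, $S_i^1=S_i^0$ unless $E_{ik}=1$, in which case $S_i^1-S_i^0=1/N_i=1/(N_i^-+1)$. By the mean value theorem and Step~2,
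\[
\Big|h_i(S_i^1)-h_i(S_i^0)-\frac{E_{ik}h_i'(\frac12)}{\lambda_i}\Big|\le\one(\xi_{ik}\le K\rho_n)\,\frac{2B_i\eta_i}{N_i^-+1}.
\]
The indicators on the right are independent of $(B_i,\eta_i,N_i^-)_{i\ne k}$. Condition on them, and apply Minkowski's inequality and \eqref{eq:eta}. The sum of the errors has norm at most
\[
C\delta^2\epsilon\,\Big\|\sum_{i\ne k}\one(\xi_{ik}\le K\rho_n)\Big\|\le C\delta^2\epsilon\cdot n\rho_n=C\epsilon.
\]
Given $U_k$, the variables $E_{ik}h_i'(\frac12)/\lambda_i$, $i\ne k$, are i.i.d.\ with mean $q_1(U_k)/n$ and second moment at most $C\delta^2/n$. The sum of $\nu$ of them is therefore within $C\epsilon$ of $q_1(U_k)/2$. Substituting in \eqref{eq:exact},
\[
\big\|nD_kA-\big\{f_k(1,\tfrac12)-\E[f_k(1,\tfrac12)]+\tfrac12q_1(U_k)\big\}\big\|\le C\epsilon.
\]
The control mean $A_0$ is the treated mean for the assignment $(1-t_i)_i$, the exposures $1-S_i$, and the functions $x\mapsto f_i(0,1-x)$. This substitution reverses the signs of $D_k$ and of $\partial_x$. Hence $-nD_kA_0$ is within $C\epsilon$ of $f_k(0,\frac12)-\E[f_k(0,\frac12)]-\frac12q_0(U_k)$. Adding the two estimates proves \eqref{eq:fixed}.

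\paragraph{Step 4: Averaging over Assignments.}
For every $\mathbf t$, Minkowski's inequality gives $\|\htau(\mathbf t)\|\le2\|B_1\|$, so the left side of \eqref{eq:fixed} is always at most $Cn$. Under $\P_\mu$ we have $\E_\mu[w^2]\le\mu^2+1/n$, and $\P_\mu(|w|>3/4)\le2e^{-n/32}$ by (F3). Squaring and averaging over $\mathbf t$ gives the bound $C(\delta^2+\mu^2+n^2e^{-n/32})\le C(\delta+|\mu|)^2$. \qed

\subsection{Proof of Lemma~\ref{lem:mple}}

We may assume that $n$ is large. Let $m=(\sum_iW_i-1)/(n-1)$. On the complete graph with $f_i(t,x)=t(2x-1)$, we have $\kappa_1=\kappa_2=1$ and $\tau_n=0$. Also $\htau=m$ unless no unit is treated, an event of probability $O(1/n)$ by Lemma~\ref{lem:mix}. Theorem~\ref{thm:unif} gives $\dKS(\sqrt n\,m,\sT)\le Cn^{-1/4}$. Since $\E[m^2]\le Cs^2$, we may restrict to $|m|\le n^{-1/8}$ at a further cost of $Cn^{-1/4}$.

Both variables in the lemma lie in $[0,1]$, so it suffices to compare their distribution functions at $z\in[0,1)$. Put $\chi(y)=zy^2+y^4/(3n)$, and let $y_z>0$ solve $\chi(y_z)=1$. The approximating variable is at most $z$ exactly when $|\sT|\ge y_z$. By strict concavity of $\ell$, we have $1-\widehat\beta_n\le z$ exactly when $\ell'(1-z)\ge0$. Using $\ell'(b)=\sum_im_i(W_i-\tanh(bm_i))$, $\sum_im_iW_i=n^{-1}(\sum_iW_i)^2-1$ and $m_i=m+O(1/n)$,
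\begin{align*}
\ell'(1-z)&=nm\{m-\tanh((1-z)m)\}-1+O(|m|+1/n)\\
&=\chi(\sqrt n\,m)\{1+O(m^2)\}-1+O(n^{-1/8}).
\end{align*}
Because $\chi(y)/y^2$ increases in $|y|$, the event $\{\ell'(1-z)\ge0\}$ lies between the two events $\{\sqrt n|m|\ge(1\pm Cn^{-1/8})y_z\}$. The density of $\sT$ is even and log-concave, so it is at most $1/(2|y|)$ at $y$. Hence $|\sT|$ falls between these two thresholds with probability $O(n^{-1/8})$. \qed

\section{Proofs: Section~\ref{sec:aux}}

\subsection{Proof of Lemma~\ref{lem:stein}}

Drop the subscript $\mu$, and normalize so that $\E F=0$ and $\sigma=1$. Put
\[
\gamma=\sum_k|a_k|^3,\qquad\epsilon^2=\sum_k\E[(D_kF-a_k)^2],\qquad L=\sum_ka_k(W_k-\mu).
\]
Then $\E|L|\le1$, and $\E|F-L|\le\epsilon$ by (F3). Independently of the spins and of each other, draw an index $J$ with $\P(J=k)=(1-\mu^2)a_k^2$ and a variable $\vartheta\sim\mathsf{Uniform}[0,1]$. Set $\zeta=-2\vartheta W_Ja_J$ and $\bar\zeta=2|a_J|$. Then $|\zeta|\le\bar\zeta$, $\E\bar\zeta\le2\gamma$, and $\bar\zeta$ is independent of the spins.

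Let $h$ be absolutely continuous with $|h'|\le1$. Averaging over one spin at a time gives $\E[Lh(F)]=(1-\mu^2)\sum_ka_k\E[D_k(h\circ F)]$, where
\[
D_k(h\circ F)=\tfrac12W_k\{h(F)-h(F-2W_kD_kF)\}.
\]
Replacing $D_kF$ by $a_k$ changes this expression by at most $|D_kF-a_k|$ and turns it into $a_k\int_0^1h'(F-2uW_ka_k)\,du$. By Cauchy--Schwarz,
\begin{equation}\label{eq:ibp}
\big|\E[Lh(F)]-\E[h'(F+\zeta)]\big|\le\epsilon.
\end{equation}

Fix $z\in\mathbb R$ and $x\ge0$. First take $h(z)=0$ and $h'(y)=\one(|y-z|\le x+4\gamma)$. Since $|h|\le x+4\gamma$ and $\P(\bar\zeta\le4\gamma)\ge1/2$, \eqref{eq:ibp} gives $\P(|F-z|\le x)\le2(x+4\gamma+\epsilon)$. Conditioning on $\bar\zeta$, we obtain
\[
|\P(F\le z)-\P(F+\zeta\le z)|\le\P(|F-z|\le\bar\zeta)\le12\gamma+2\epsilon.
\]
Next take $h$ from (F2). By \eqref{eq:ibp},
\begin{align*}
|\P(F+\zeta\le z)-\P(\sZ\le z)|&\le\epsilon+\big|\E[Lh(F)-(F+\zeta)h(F+\zeta)]\big|\\
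&\le\epsilon+\E[|L|\bar\zeta]+\E|F-L|+\E\bar\zeta\le4\gamma+2\epsilon.
\end{align*}
Adding the last two displays proves the lemma. \qed

\subsection{Proof of Lemma~\ref{lem:mix}}

Let $V$ have density proportional to $\pi(v)=e^{-nv^2/2}\cosh^n(\sqrt\beta v)$. The mixture gives $\mathbf w$ a probability proportional to
\[
\int e^{-nv^2/2+\sqrt\beta v\sum_iw_i}\,dv\ \propto\ e^{\beta(\sum_iw_i)^2/(2n)},
\]
which is the law in Assumption~\ref{a:tr}.

Let $\varphi(x)=x^2/2-\log\cosh x$. Since $\varphi''=\tanh^2$, we have $\varphi(x)\ge\min\{x^2,x^4\}/C$ and $0\le x^4/12-\varphi(x)\le Cx^6$. The density of $n^{-1/4}\sW_{c_{\beta,n}}$ is proportional to $e^{-n(1-\beta)v^2/2-nv^4/12}=\pi(v)e^{-\psi(v)}$, where
\[
0\le\psi(v)=n\{v^4/12-\varphi(\sqrt\beta v)\}\le Cn\{(1-\beta)v^4+v^6\}.
\]
Put $a=n(1-\beta)s^2$ and $b=\sqrt n\,s^2$, so that $a+b=1$. For $|y|\le1$, we have $-\log\pi(sy)\le a/2+b^2/12\le1$, so $\int\pi(sy)\,dy\ge2/e$. For $|y|\ge1$,
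\[
-\log\pi(sy)=ay^2/2+n\varphi(\sqrt\beta sy)\ge(a+\beta^2b^2)y^2/C\ge y^2/C,
\]
because $a+b=1$, and $a\ge1/3$ when $\beta\le1/2$. Together with $\pi\le1$, this proves the density bound. Finally, (F5) bounds the total variation distance by $\E[\psi(V)]\le C(a+b^2)s^2\le Cs^2$. \qed

\subsection{Proof of Lemma~\ref{lem:bias}}

Let $\widetilde\tau=n^{-1}\sum_i\{f_i(1,S_i)-f_i(0,S_i)\}$, so that $\tau_n=\E[\widetilde\tau|\cF]$. An arm is empty with probability at most $\P(|V|>1/2)+2(3/4)^n\le C/n$, and in that case $|\htau-\widetilde\tau|\le3\bar B$.

Otherwise, let $\E'$ denote expectation given $\cF$ and the number of treated units. The treated set is uniform among sets of that size, so
\[
\E'[\htau]=\frac1n\sum_i\big(\E'[f_i(1,S_i)\mid T_i=1]-\E'[f_i(0,S_i)\mid T_i=0]\big).
\]
Draw the treated set given $T_i=0$, and swap $i$ with a uniformly chosen treated unit $J$. The result has the law of the treated set given $T_i=1$. The swap changes $S_i$ by $E_{iJ}/N_i$, or by zero if $N_i=0$. Since $J$ is uniform on $[n]\setminus\{i\}$, the mean change is at most $1/(n-1)$. Removing the conditioning on $T_i$ therefore changes each expectation above by at most $B_i/(n-1)$. Hence $|\E'[\htau-\widetilde\tau]|\le2\bar B/(n-1)$, and averaging completes the proof. \qed

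\end{document}
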